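# Minimax Estimation of Mean Effects under Low-Rank Missing Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the missing mechanism of Mao, Wong and Chen, the logits of the observation probabilities of an $n_1\times n_2$ matrix are an intercept plus a centred low-rank matrix. Those authors identify estimation of the intercept as a bottleneck. We find its minimax rate at bounded rank, up to logarithmic factors, for square matrices and for tall sparse ones. Let $D$ be the guaranteed expected number of observations per row, and let $\alpha_2$ bound the centred logits. For $D\ge1$, the rate is $1/D$ in the square case and
$$D^{-1}\exp\Big[-2\big\{\log n_1\cdot\log\coth(\alpha_2/2)\big\}^{1/2}\Big]$$
in the tall sparse case. For fixed $\alpha_2$, the second rate also governs the average entry of the target matrix and is attained in polynomial time. Both quantities are then consistently estimable if and only if $D\ge n_1^{-o(1)}$, which allows almost every row to be empty.

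**keywords:** Low-rank; Minimax; Missing; Polynomial approximation.

## 1 Introduction

Matrix completion seeks to learn a matrix $A_\star$, such as the ratings of $n_2$ items by $n_1$ users, from a small set of entries. These entries are seldom observed with equal probabilities. Mao, Wong and Chen (2021), building on Davenport et al. (2014), model the logits of the probabilities as $\mu_\star J+Z_\star$. Here $J$ is the matrix of ones and $Z_\star$ is centred and of low rank. They estimate the probabilities and then weight by their inverses.

The separate treatment of the intercept $\mu_\star$ distinguishes their model. For $n\times n$ matrices with smallest probability $\theta_L$, their Lemma 1 bounds its error by $(n\theta_L^2)^{-1/4}$, up to logarithms. Their Section 5.2 names the effect of heterogeneity on this error as the obstacle to further progress. We ask how small the error can be made. We ask the same about the average entry $\bar a_\star$ of $A_\star$, the classical target of inverse probability weighting.

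Later work on non-uniform missingness (Ma and Chen, 2019; Wang et al., 2021; Chen et al., 2026) bounds errors of whole matrices, and needs the number $D$ of observations per row to diverge. Doubly robust estimators of averages (Abadie et al., 2024) carry the product of two matrix estimation errors, which suggests the rate $1/D$. Bias corrections of that order are available in nonlinear factor models with strong factors (Chen, Fernández-Val and Weidner, 2021). Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors in linear models. Closest in method are Lee and Weidner (2021), who bound treatment effects by polynomials in the propensity, pooling units known to share a propensity. To our knowledge, the minimax rates for the present problem were not known.

We make no assumption on factor strength or incoherence, and obtain three conclusions.

(i) For square matrices the minimax error for $\mu_\star$ is $\min\{1,(n\theta_L)^{-1}\}$, up to logarithms.

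(ii) For tall sparse matrices the rate $1/D$ can be beaten, by a factor $\exp\{-2(\ell\log n_1)^{1/2}\}$ and no more. The constant $\ell$ is an explicit function of the heterogeneity.

(iii) With bounded heterogeneity and a bounded number of ratings per user, neither $Z_\star$ nor $A_\star$ can be estimated. Nevertheless $\mu_\star$ and $\bar a_\star$ can be, at a rate slower than every power of $n_1$ and faster than every power of $\log n_1$.

Several tools are borrowed. Pairing polynomial approximation with moment matching is due to Lepski, Nemirovski and Spokoiny (1999); see also Jiao et al. (2015), Wu and Yang (2016) and, for binomial mixtures, Tian, Kong and Valiant (2017). Diagonal deletion is standard in unbalanced subspace estimation (Florescu and Perkins, 2016; Cai et al., 2021). We use the barycentric spanners of Awerbuch and Kleinberg (2008), removed layer by layer as Varadarajan and Xiao (2012) do with coresets. The new step is to pool columns that are all different and whose factors are hidden, with a polynomial degree chosen for each column.

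## 2 Model and Method

### 2.1 General setup

We observe $W=(w_{ij})$ and $(w_{ij}y_{ij})$. All the variables $w_{ij}$ and $y_{ij}$ are independent. The rating $y_{ij}\in[-1,1]$ has mean $a_{ij}$. The indicator $w_{ij}$ is Bernoulli with mean $\theta_{ij}=f(m_{ij})$, where $f(m)=e^m/(1+e^m)$. Write $A_\star=(a_{ij})$ and $M_\star=(m_{ij})=\mu_\star J+Z_\star$. Let $\mathcal P$ be the class of such models with
$$-\alpha_1\le\mu_\star\le0,\quad \mathbf 1^{\rm T}Z_\star\mathbf 1=0,\quad \|Z_\star\|_\infty\le\alpha_2,\quad \operatorname{rank}Z_\star\le r,\quad \operatorname{rank}A_\star\le r .$$
Mao et al. also allow $\mu_\star>0$ and unbounded noise. Our lower bounds apply to that larger class as well.

With $\bar a_\star=(n_1n_2)^{-1}\sum a_{ij}$, the minimax risks are
$$\mathcal R_\mu=\inf_{\hat\mu}\sup_{\mathcal P}\mathsf E|\hat\mu-\mu_\star|,\qquad \mathcal R_a=\inf_{\hat a}\sup_{\mathcal P}\mathsf E|\hat a-\bar a_\star| .$$
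Final estimates are always projected onto $[-\alpha_1,0]$ and $[-1,1]$ respectively.

### 2.2 The rate function

Put
$$L=\log n_1,\quad \theta_L=f(-\alpha_1-\alpha_2),\quad D=n_2\theta_L,\quad \ell=\log\coth(\alpha_2/2),\quad h=(\ell L)^{1/2},$$
and define
$$\Psi(D)=\begin{cases}e^{-2h}/D,& D\ge e^{-h},\\ \exp\{-h^2/\log(1/D)\},& D<e^{-h}.\end{cases}$$
Let $\psi(t)=\exp\{-h^2/\log(1/t)\}$ for $0<t<1$, and $\psi(t)=0$ for $t\ge1$. Both functions are non-increasing, and
$$D\Psi(D)=\sup_{t\le D}t\psi(t),\qquad e^{-2h}\le\frac{\Psi(D)}{\min(1,1/D)}\le1. \tag{2.1}$$
The function $\log\coth(\alpha/2)$ has derivative $-1/\sinh\alpha$, and is at most $\min(1,3e^{-\alpha})$ for $\alpha\ge1$.

### 2.3 Motivations and challenges

The following heuristic explains $\Psi$. Consider a niche of $t/\theta_L$ items, with $t<1$, in which each user has his or her own observation probability. About $n_1t^K$ users rate $K$ of these items. Hence only the first $K\approx L/\log(1/t)$ moments of the probability can be learned. They determine the mean of its logarithm to within $e^{-K\ell}=\psi(t)$. The niche occupies a fraction $t/D$ of the matrix, so the worst choice of $t$ gives $\Psi(D)$.

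An estimator must reach this accuracy when no two items share their probabilities and the item factors are unknown.

## 3 Estimation of $\mu_\star$

### 3.1 Corrected maximum likelihood

Let $\mathcal N$ be a smallest $n_1^{-20}$-net, in entrywise maximum norm, inside the set of admissible $M_\star$. Let $(\hat m_{ij})$ maximize the likelihood of $W$ over $\mathcal N$, and put $\hat\theta_{ij}=f(\hat m_{ij})$. The usual one-step correction is
$$\tilde\mu=\frac1{n_1n_2}\sum_{i,j}\Big\{\hat m_{ij}+\frac{w_{ij}-\hat\theta_{ij}}{\hat\theta_{ij}(1-\hat\theta_{ij})}\Big\}. \tag{3.1}$$
This estimator uses exhaustive search. The next one, designed for tall matrices, runs in polynomial time.

### 3.2 Pooling of columns

Let $\vartheta$ be the largest integer power of two not exceeding the average of $W$. If $W=0$, return zero. Set
$$u_{ij}=w_{ij}/\vartheta,\qquad u'_{ij}=w_{ij}y_{ij}/\vartheta,\qquad R=(r+1)(\lceil L^2\rceil+1)^r,$$
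and write $u_i,u_i'\in\mathbb R^{n_2}$ for the rows. Split the rows by independent fair coins $\zeta_i\in\{0,1\}$. We describe the treatment of the rows with $\zeta_i=0$; the other half is treated symmetrically.

Let $V\in\mathbb R^{n_2\times R}$ hold orthonormal eigenvectors for the $R$ largest eigenvalues of
$$\hat\Sigma=2\sum_i\zeta_i\big\{\operatorname{off}(u_iu_i^{\rm T})+\operatorname{off}(u_i'u_i'^{\rm T})\big\},$$
where $\operatorname{off}$ sets the diagonal to zero.

Any finite family in $\mathbb R^R$ contains at most $R$ members that represent every member with coefficients in $[-2,2]$. They can be found in polynomial time (Awerbuch and Kleinberg, 2008). Apply this to the rows of $V$, pad the chosen set to size $R$, remove it, and repeat. Call the removed sets *layers*, and renumber the columns of the data in order of removal.

For $j\ge RL^2$, take $\lceil L\rceil+1$ disjoint groups of layers preceding that of $j$, each with at least $j/(4RL)$ layers. Each of these layers represents row $j$ of $V$. Averaging the representations within each group gives vectors $\omega_{j0},\dots,\omega_{j\lceil L\rceil}$ with disjoint supports in $\{1,\dots,j-1\}$, such that
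$$V^{\rm T}\omega_{jl}=V^{\rm T}e_j,\qquad \|\omega_{jl}\|_\infty\le 8RL/j . \tag{3.2}$$
The sums $\langle u_i,\omega_{jl}\rangle$ serve as independent proxies for $\theta_{ij}/\vartheta$.

### 3.3 Polynomial estimation

Let $t_j=j\vartheta L^{-C_1}$, where $C_1$ is fixed in Section S3. Discard column $j$ if $j<RL^2$ or $t_j<n_1^{-1/2}$. Call a remaining column *thin* if $t_j\le e^{2h}$, and *thick* otherwise.

Fix a centre $c$ in the grid $\mathcal G=L^{-1}\mathbb Z\cap[-3\log L,3\log L]$, and let $x_\pm=\exp\{c\pm(\alpha_2+1/L)\}$. For a thin column put
$$k=\min\Big\{\lceil 2h/\ell\rceil,\ \Big\lfloor\frac{L}{2\log^+(1/t_j)}\Big\rfloor\Big\}\ge1,\qquad K=2k,$$
where the second entry is infinite if $t_j\ge1$. With $T_k$ the Chebyshev polynomial, let $T(x)=T_k\{(x_++x_--2x)/(x_+-x_-)\}$ and
$$p(x)=\log(\vartheta x)+T(x)^2\int_0^\infty\frac{dv}{(x+v)T(-v)^2},\qquad q(x)=\frac{1-T(x)^2/T(0)^2}{x}. \tag{3.3}$$
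Both are polynomials of degree less than $K$ (Lemma 3).

For a thick column put $K=4$. Let $\tilde x$ be the projection of $\langle u_i,\omega_{j0}\rangle$ onto
$$\mathcal I=\big[\,1/(4L^2),\ \min\{4L^2,f(\alpha_2)/\vartheta\}\,\big].$$
Take $p$ and $q$ to be the cubic Taylor polynomials at $\tilde x$ of $f^{-1}(\vartheta x)$ and $1/x$.

In either case, form $P(\xi_1,\dots,\xi_K)$ from $p$ by replacing each $x^m$ by $\xi_1\cdots\xi_m$. For $1\le l\le K$ let $U_l=\langle u_i,\omega_{jl}\rangle$ and $O_l=u_{ij}$, and define
$$G_{ij}=P(U)+\langle\nabla P(U),O-U\rangle . \tag{3.4}$$
The gradient term removes the first-order effect of errors in $V$. Put $G_{ij}=0$ on discarded columns, and let $\hat\mu_c$ be the average of all $n_1n_2$ values $G_{ij}$. The estimator is
$$\hat\mu=\min_{c\in\mathcal G}\hat\mu_c .$$
The minimum is appropriate because $p$ in (3.3) lies above $\log(\vartheta x)$ for every centre. Lee and Weidner (2021) use such one-sided validity for their reference propensity.

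## 4 Estimation of $\bar a_\star$

Form $P$ from $q$ by replacing each $x^m$ by $\xi_K\xi_1\cdots\xi_m$. Let $\hat e_c$ be the average of the resulting values (3.4). It estimates the constant one.

Define $\hat a_c$ in the same way, but with $U_K=\langle u_i',\omega_{jK}\rangle$ and $O_K=u'_{ij}$. The estimator is
$$\hat a=\hat a_{\hat c},\qquad \hat c\in\arg\max_{c\in\mathcal G}\hat e_c .$$

## 5 Theoretical Properties

We use two conditions on the dimensions.

C1. The rank bound $r\ge2$ and $\varepsilon\in(0,1/2)$ are fixed, $n_1^\varepsilon\le n_2\le n_1$, and $1\le\alpha_1,\alpha_2\le2L$.

C2. The matrix is tall and sparse: $n_2\le n_1^{1-\varepsilon}$ and $\theta_L\le n_1^{-\varepsilon}$.

Throughout, $n_1$ is sufficiently large and constants $C$ depend only on $r$ and $\varepsilon$. We write $x\lesssim y$ if $x\le L^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$. All proofs are in the supplementary material below.

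### 5.1 Lower bounds

**Theorem 1.** *Under C1,*
$$\mathcal R_\mu\gtrsim\Psi(D)+\frac1{n_2}+\min\Big\{1,\frac1{\theta_L(n_1n_2)^{1/2}}\Big\}.$$
*If $\theta_L\le L^{-4}$, then also $\mathcal R_a\gtrsim\Psi(D)$. These bounds hold already when $Z_\star$ has rank at most two, $A_\star$ has rank at most one, and the ratings are noiseless.*

### 5.2 Matching upper bounds

**Theorem 2.** *Under C1, the estimator (3.1) satisfies $\sup_{\mathcal P}\mathsf E|\tilde\mu-\mu_\star|\le CL\min(1,1/D)$.*

**Theorem 3.** *Under C1 and C2, $\mathcal R_\mu\approx\Psi(D)$. If $\alpha_2$ is fixed, then also $\mathcal R_a\approx\Psi(D)$, and for $D\ge n_1^{-\varepsilon/8}$ these rates are attained by $\hat\mu$ and $\hat a$.*

**Theorem 4.** *Assume C1 and C2, and fix $\alpha_2$. Each of $\mathcal R_\mu$ and $\mathcal R_a$ tends to zero if and only if $\log^+(1/D)=o(\log n_1)$.*

We now describe the resulting regimes.

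*Square or dense matrices.* If $n_1\lesssim n_2$ or $\theta_L\gtrsim1$, Theorems 1 and 2 give $\mathcal R_\mu\approx\min(1,1/D)$. The bound $(n\theta_L^2)^{-1/4}$ of Mao et al. can therefore be improved to $(n\theta_L)^{-1}$, and no further. Heterogeneity does cost a factor $e^{\alpha_2}$, but the intercept remains estimable down to $\theta_L=\mathrm{polylog}(n)/n$.

*Tall matrices with bounded heterogeneity.* If $D$ lies between two positive constants, both risks equal
$$\exp\{-2(\ell\log n_1)^{1/2}+O(\log\log n_1)\}.$$
When $\mu_\star$ is near $-\alpha_1$, a positive fraction of the rows is then empty. Independent row effects on those rows cannot be recovered, so neither $Z_\star$ nor $A_\star$ is consistently estimable. Theorem 4 allows the empty fraction to tend to one.

*Strong heterogeneity.* The probabilities may vary by a factor of about $\kappa=e^{2\alpha_2}$, and $h^2$ is of order $\kappa^{-1/2}\log n_1$. Once $\kappa\ge\log^2n_1$, we have $\mathcal R_\mu\approx\min(1,1/D)$ at every aspect ratio allowed by C1. Additional users then bring at most a logarithmic gain.

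### 5.3 Comparison with known probabilities

If the probabilities are known, the average of $w_{ij}y_{ij}/\theta_{ij}$ estimates $\bar a_\star$ with root mean squared error at most $(n_1D)^{-1/2}$. Under C2 with $D\ge1$, this is polynomially smaller than $\Psi(D)$. For $D$ of constant order, the two rates are $n_1^{-1/2}$ and $n_1^{-o(1)}$.

Mao et al. (Section 5.3) expect estimated probabilities to do no worse than true ones, by analogy with parametric missing data problems. Theorem 1 shows that the analogy fails for the average rating, whatever estimator is used. It makes no claim about Frobenius loss.

## 6 Concluding Remarks

Under a low-rank missing mechanism, mean effects can be learned from far fewer observations per row than the matrices themselves. In tall matrices the least favourable structure is a small niche of items, which strong-factor assumptions exclude.

Some cases remain open. Our bounds can differ by more than logarithmic factors when $\max(n_2/n_1,\theta_L)$ decays faster than every power of $\log n_1$ but slower than every power of $n_1$. We have not treated growing rank. The logarithmic factors are large, and we make no claim about performance at practical sample sizes.

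## Supplementary Material

### S1 Proof of Theorem 1

We use the standard two-prior argument. Suppose two priors on $\mathcal P$ give data laws within total variation $1/4$. Suppose the prior means of a parameter differ by $\Delta$, and its prior standard deviations are $o(\Delta)$. Thresholding an estimator at the midpoint gives a test, so Chebyshev's inequality shows that the minimax risk is at least $\Delta/12$. For bounds on $\mathcal R_\mu$ we take all $y_{ij}=0$.

**Lemma 1.** *Let $0<x_-<x_+$, $\rho=(\sqrt{x_+}-\sqrt{x_-})/(\sqrt{x_+}+\sqrt{x_-})$ and $K\ge2$. There are laws $\nu_0,\nu_1$ on $[x_-,x_+]$ with equal moments of orders below $K$, such that*
$$\nu_1(\log x)-\nu_0(\log x)\ge\frac{4\rho^K}K,\qquad \frac{\nu_0(1/x)-\nu_1(1/x)}{\nu_0(1/x)+\nu_1(1/x)}\ge\rho^K .$$

*Proof.* Let $x=s|1-\rho z|^2$, with $s=(\sqrt{x_+}+\sqrt{x_-})^2/4$. Take $z$ uniform on the roots of $z^K=1$ for $\nu_0$, and on those of $z^K=-1$ for $\nu_1$. Under both laws $\mathsf Ez^m=0$ unless $K$ divides $m$, so the moments below $K$ agree.

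The identity $\prod_z(1-\rho z)=1\mp\rho^K$ shows that the first difference is $(2/K)\log\{(1+\rho^K)/(1-\rho^K)\}$. The expansion $(1-\rho^2)|1-\rho z|^{-2}=\sum_{m\in\mathbb Z}\rho^{|m|}z^m$ gives
$$s(1-\rho^2)\,\mathsf E(1/x)=(1\pm\rho^K)/(1\mp\rho^K).$$
Hence the second expression is $2\rho^K/(1+\rho^{2K})$. ∎

**The term $\Psi(D)$ when $\theta_L\le L^{-4}$.** Put
$$\gamma=\max\{1,h,\log(1/D)\},\quad K=\lceil L/\gamma\rceil+1,\quad \delta=\frac1{8K},\quad \mu_0=-\alpha_1+\delta,$$
$$\alpha'=\min(\alpha_2,\log L)-2\delta,\qquad x_-=f(\mu_0-\alpha_2+\delta),\qquad x_+=e^{2\alpha'}x_- .$$
Then $x_+\le\min(e^{2\alpha_2},L^2)\theta_L\le\delta$. The logits of $x_-$ and $x_+$ differ by at most $2\alpha'+2x_+\le2\alpha_2-2\delta$. So every point of $[x_-,x_+]$ has logit within $\alpha_2-\delta$ of $\mu_0$.

In Lemma 1 we have $\rho=\tanh(\alpha'/2)$ and $\log(1/\rho)\le\ell+3/L+3\delta$. Therefore
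$$\rho^K\ge C^{-1}e^{-h^2/\gamma}\ge C^{-1}e^{-\sqrt L}.$$
Choose a block of
$$g=\max\big[1,\ \lfloor\min\{e^{-\gamma}/(16x_+),\ \delta n_2/\alpha_2\}\rfloor\big]$$
columns. By C1, $g\le\delta n_2/\alpha_2$. Since $e^{-\gamma}\le D$, we also have $g/n_2\gtrsim e^{-\gamma}/D$.

Draw $x_1,\dots,x_{n_1}$ independently from $\nu_0$ or from $\nu_1$. Set $\theta_{ij}=x_i$ on the block and $\theta_{ij}=f(\mu_0)$ elsewhere. The average logit is within $\delta$ of $\mu_0$, and the centred logits have rank at most two. Thus every draw belongs to $\mathcal P$.

Given $x$, a pattern $w\in\{0,1\}^g$ on the block has probability $x^{|w|}(1-x)^{g-|w|}$. Summed over $w$, the absolute coefficients of $x^k$ total $2^k\binom gk$. The two laws of a row are therefore within $\ell_1$ distance
$$\sum_{k\ge K}\binom gk(2x_+)^k\le(e^{-\gamma}/8)^K\le\frac1{64n_1}. \tag{S1}$$
For $g=1$ the sum is zero. Summing over the rows bounds the total variation by $1/4$.

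Since $f^{-1}(x)=\log x+\sum_{k\ge1}x^k/k$ and $x_+\le\min(\rho,1/2)$, the prior means of $\mu_\star$ differ by
$$\Delta\ge\frac g{n_2}\cdot\frac{2\rho^K}K\gtrsim\frac{e^{-\gamma-h^2/\gamma}}D\gtrsim\Psi(D). \tag{S2}$$
The prior standard deviations are at most $(g/n_2)\alpha_2n_1^{-1/2}=o(\Delta)$. This proves $\mathcal R_\mu\gtrsim\Psi(D)$.

For $\bar a_\star$, let $b=\nu_0(1/x)+\nu_1(1/x)\ge2/x_+$. Draw pairs $(x_i,\sigma_i)$ independently from the law
$$\pi(dx,+1)=\frac{\nu_0(dx)}{bx},\qquad \pi(dx,-1)=\frac{\nu_1(dx)}{bx},$$
and define $\theta_{ij}$ as before. On the block, let $y_{ij}=a_{ij}=\sigma_i$ under one prior and $-\sigma_i$ under the other. Elsewhere let $y_{ij}=0$.

The empty pattern has the same probability under both priors. For $w\ne0$ and either observed sign, the probabilities differ by
$$b^{-1}\big|(\nu_0-\nu_1)\{x^{|w|-1}(1-x)^{g-|w|}\}\big|.$$
These differences sum to at most $2b^{-1}\sum_{k>K}2^k\binom gkx_+^{k-1}$, which is bounded by (S1). By Lemma 1, the prior means of $\bar a_\star$ differ by at least $2(g/n_2)\rho^K$. The standard deviations are at most $(g/n_2)n_1^{-1/2}$. Hence $\mathcal R_a\gtrsim\Psi(D)$.

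**The other terms.** Now let $\mu_0=-\alpha_1+1/2$, $\theta_0=f(\mu_0)$ and $0<t\le1/8$. Write $f^{-1}\{\theta_0(1\pm t)\}=\mu_0+d_0\pm d_1$. Then $|d_0\pm d_1|\le2t$ and
$$d_0=\frac12\log\frac{1-t^2}{1-e^{2\mu_0}t^2}\le-t^2/4 .$$
Compare $\theta_{ij}\equiv\theta_0$ with $\theta_{ij}=\theta_0(1+t\sigma_i\tau_j)$, where the $\sigma_i$ are independent random signs. Both choices of $\tau$ below give models in $\mathcal P$.

First take $\tau=e_1$ and $t=1/8$. The data laws coincide, and $\mu_\star=\mu_0+(d_0+d_1\bar\sigma)/n_2$. Hence $\mathcal R_\mu\ge1/(Cn_2)$. This also covers the term $\Psi(D)$ when $\theta_L>L^{-4}$, because then $\Psi(D)\le L^4/n_2$.

Next take independent random signs $\tau_j$, and $t^2=\min[1,\{\theta_0(n_1n_2)^{1/2}\}^{-1}]/64$. With $\beta=t^2\theta_0/(1-\theta_0)$, the $\chi^2$ divergence between the data laws satisfies
$$1+\chi^2\le\mathsf E\exp\Big(\beta\sum_i\sigma_i\sum_j\tau_j\Big)\le(1-\beta^2n_1n_2)^{-1/2}\le1.01 .$$
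Here $\mu_\star=\mu_0+d_0+d_1\bar\sigma\bar\tau$ has standard deviation at most $2t(n_1n_2)^{-1/2}=o(t^2)$. So $\mathcal R_\mu\ge t^2/C$.

If $e^{\alpha_2}\le L$, then $\theta_0\lesssim\theta_L$ and this gives the third term. Otherwise $h^2\le3$, and by (2.1) the third term is at most $C\Psi(D)$. ∎

### S2 Proof of Theorem 2

Matrices of rank at most $s$ and unit Frobenius norm have a $\xi$-net of size at most $(9/\xi)^{(n_1+n_2+1)s}$ (Candès and Plan, 2011, Lemma 3.1). Hence $\log|\mathcal N|\le Cn_1L$. Moving $M_\star$ to its nearest net point changes both $\mu_\star$ and the data law by at most $n_1^{-18}$. We may therefore assume $M_\star\in\mathcal N$.

For a member of $\mathcal N$ with probabilities $\pi_{ij}$, let
$$H(\pi)=\sum_{i,j}\big\{(\sqrt{\pi_{ij}}-\sqrt{\theta_{ij}})^2+(\sqrt{1-\pi_{ij}}-\sqrt{1-\theta_{ij}})^2\big\}.$$
By Markov's inequality, its likelihood is at least the true likelihood with probability at most $e^{-H(\pi)/2}$. Thus $H(\hat\theta)\le Cn_1L$, except with probability $e^{-n_1}$.

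Put $v(s)=1/s+1/(1-s)$ and $\varphi(x)=x-1-\log x$. Dropping indices, a summand of (3.1) minus $m_{ij}$ equals
$$\Big\{\varphi\Big(\frac\theta{\hat\theta}\Big)-\varphi\Big(\frac{1-\theta}{1-\hat\theta}\Big)\Big\}+(w-\theta)\{v(\hat\theta)-v(\theta)\}+(w-\theta)v(\theta).$$
All probabilities and their complements are at least $\theta_L$. For $s,t\ge\theta_L$,
$$0\le\varphi(s/t)\le\frac{(s-t)^2}{st}\le\frac{4(\sqrt s-\sqrt t)^2}{\theta_L}.$$
The first terms therefore total at most $4H(\hat\theta)/\theta_L$ in absolute value.

With a fixed $\pi$ in place of $\hat\theta$, the second terms are independent, centred and bounded by $2/\theta_L$. Their total variance is at most $8H(\pi)/\theta_L^2$. Apply Bernstein's inequality and a union bound over the net points with $H(\pi)\le Cn_1L$. The sum is then at most $Cn_1L/\theta_L$ in absolute value, except with probability $e^{-n_1}$.

The average of the third terms is centred, with variance at most $2/(n_1D)\le2/D^2$. Altogether the risk is at most $CL/D$. It is also at most $\alpha_1\le2L$. ∎

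### S3 Analysis of the polynomial estimators

In this section we assume C1, C2 and
$$D\ge n_1^{-\varepsilon/8},\qquad h\ge C_2\log L. \tag{S3}$$
The exponent $C_0$ below depends only on $r$ and $\varepsilon$, and may be enlarged finitely many times. We then set $C_1=C_0+8$ and $C_2=40C_0/\varepsilon$.

Condition (S3) gives $e^{\alpha_2}\le L$. It also gives $K\le5L/(C_2\log L)$ for every column, so
$$K\le L,\qquad L^{C_0K}\le n_1^{\varepsilon/8}. \tag{S4}$$

For now, treat $\vartheta$ as a fixed number in $[\bar\theta/4,2\bar\theta]$, where $\bar\theta$ is the average of the $\theta_{ij}$. Put $x_{ij}=\theta_{ij}/\vartheta$ and $x'_{ij}=a_{ij}x_{ij}$. Since $\log f$ is 1-Lipschitz, any two $x_{ij}$ have ratio at most $e^{2\alpha_2}$. Hence all $x_{ij}$ lie in $\mathcal I$, and for some $c_\star\in\mathcal G$ all lie in the corresponding interval $[x_-,x_+]$. Define
$$\eta=\frac1{\vartheta(n_1n_2)^{1/2}}+\frac1{n_2}\le\frac{5n_1^{-\varepsilon/2}}D\le1 .$$
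For $j\ge RL^2$, let $\delta_{ij}$ be the largest of $|\langle x_i,\omega_{jl}\rangle-x_{ij}|$ and $|\langle x'_i,\omega_{jl}\rangle-x'_{ij}|$ over $l$. By (3.2), $\delta_{ij}\le L^{C_0}$.

**Lemma 2.** *With probability at least $1-n_1^{-2}$, we have $\sum_{i,j}\delta_{ij}^2\lesssim n_1n_2\eta$.*

*Proof.* Let $X$ be the $2n_1\times n_2$ matrix with rows $x_i$ and $x_i'$.

*Approximate rank.* A function that is analytic and bounded by $B$ in a Bernstein ellipse of parameter $\varrho$ has a degree-$m$ approximant with error at most $2B\varrho^{-m}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). Take the ellipse with foci $\pm\alpha_2$ and semi-minor axis one, so that $\varrho\ge1+1/\alpha_2$. On it,
$$|f(\mu_\star+z)|/\vartheta\le e^{\mu_\star+\operatorname{Re}z}/\vartheta\le CL^2 .$$
Degree $m=\lceil L^2\rceil$ therefore gives error below $n_1^{-2}$. An entrywise polynomial of degree $m$ in $Z_\star$ has rank at most $(m+1)^r$. Entrywise multiplication by $A_\star$ multiplies the rank by at most $r$. Hence $X$ is within Frobenius distance one of a matrix of rank at most $R$.

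*Concentration.* Put $\Sigma=X^{\rm T}X$, $\lambda=L^{10}n_1n_2\eta$, $Q=(\Sigma+\lambda I)^{-1/2}$ and $F_i=\operatorname{off}(u_iu_i^{\rm T})$. By Chernoff's bound, $\sum_jw_{ij}\le L^3(1+n_2\vartheta)$ except with probability $e^{-L^2}$. On that event,
$$\|QF_iQ\|\le\|u_i\|^2/\lambda\le2L^{-7}.$$
For a unit vector $v$, independence and $\mathsf Eu_{ij}^2\le4L^2/\vartheta$ give
$$\mathsf E\|F_iv\|^2=\sum_j\mathsf Eu_{ij}^2\ \mathsf E\Big(\sum_{j'\ne j}u_{ij'}v_{j'}\Big)^2\le CL^6\Big\{\frac{n_2}\vartheta\langle x_i,v\rangle^2+\frac{n_2}{\vartheta^2}\Big\}.$$
Thus $\sum_i\mathsf EF_i^2\preceq CL^{-4}\lambda(\Sigma+\lambda I)$, and $\|\sum_i\mathsf E(QF_iQ)^2\|\le CL^{-4}$. The same bounds hold for $u_i'$.

For independent centred symmetric $d\times d$ matrices $S_i$ with $\|S_i\|\le B$ and $\|\sum\mathsf ES_i^2\|\le\sigma^2$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
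$$\Pr\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le2d\exp\{-t^2/(2\sigma^2+2Bt/3)\}.$$
Apply it to the matrices $2\zeta_iQF_iQ$, truncated to the event above and centred, and likewise for $u_i'$. Truncation moves the mean of the sum by at most $n_1^Ce^{-L^2}$. Deleting the diagonal changes $\Sigma$ by at most $CL^4n_1=o(\lambda)$ in norm. So with probability at least $1-n_1^{-2}$ we have $\|Q(\hat\Sigma-\Sigma)Q\|\le1/2$, that is,
$$\tfrac12(\Sigma-\lambda I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\lambda I).$$

*Conclusion.* The $(R+1)$th eigenvalue of $\Sigma$ is at most one, so that of $\hat\Sigma$ is at most $\lambda$. Therefore $\Xi=X(I-VV^{\rm T})$ satisfies $\|\Xi\|^2\le3\lambda$. It is within Frobenius distance one of a matrix of rank at most $R$, so $\|\Xi\|_F^2\le3R\lambda+1$.

If $x$ and $\xi$ are corresponding rows of $X$ and $\Xi$, then (3.2) gives
$$|\langle x,\omega_{jl}-e_j\rangle|=|\langle\xi,\omega_{jl}-e_j\rangle|\le8RLj^{-1/2}\|\xi\|+|\xi_j| .$$
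Squaring and summing proves the lemma. ∎

Define the non-increasing sequence $s_j$ and its average by
$$s_j=\psi(t_j)+\min(e^{-4h},t_j^{-2}),\qquad \bar s=\frac1{n_2}\sum_{j=1}^{n_2}s_j .$$
For a thin column, the choice of $k$ gives
$$t_j^{-K}\le n_1,\qquad e^{-K\ell}\le e^2s_j,\qquad s_j\ge e^{-4h}. \tag{S5}$$

**Lemma 3.** *The functions in (3.3) are polynomials of degree less than $K$, whose absolute coefficients sum to at most $L^{C_0K}$. The errors $p(x)-\log(\vartheta x)$ and $1-xq(x)$ are nonnegative for all $x>0$. On $[x_-,x_+]$ they are at most $Ce^{\alpha_2}s_j$.*

*Proof.* Nonnegativity is immediate, and $q$ is clearly a polynomial. Also
$$p(x)=\log\vartheta+\int_0^\infty\Big\{\frac1{1+v}-\frac{1-T(x)^2/T(-v)^2}{x+v}\Big\}dv .$$
The integrand is a polynomial in $x$ of degree less than $K$, and the integral converges for each $x>0$. So $p$ is such a polynomial too.

Let $\alpha'=\alpha_2+1/L$ and $\ell'=\log\coth(\alpha'/2)\ge\ell-1/L$. Substitute $x_-+v=(x_+-x_-)\sinh^2(\gamma/2)$. Then $T(-v)=\cosh(k\gamma)$, the value $v=0$ corresponds to $\gamma=\ell'$, and $\coth(\ell'/2)=e^{\alpha'}$. On $[x_-,x_+]$ we have $|T|\le1$, so
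$$p(x)-\log(\vartheta x)\le\int_{\ell'}^\infty\frac{\coth(\gamma/2)}{\cosh^2(k\gamma)}\,d\gamma\le2e^{\alpha'}e^{-K\ell'},\qquad 1-xq(x)\le4e^{-K\ell'} .$$
The error bounds follow from $K\le L$ and (S5).

Finally, $|p|$ and $|q|$ are at most $L^C$ on $[x_-,x_+]$, and hence so are their Chebyshev coefficients on that interval. The affine argument of $T_k$ has coefficients at most $L^C$. The three-term recurrence then gives the coefficient bound. ∎

Define the following nonnegative quantities, summing over the entries in thin columns of both halves:
$$B_c=\frac1{n_1n_2}\sum_{\rm thin}\{p(x_{ij})-\log\theta_{ij}\},\qquad E_c=\frac1{n_1n_2}\sum_{\rm thin}\{1-x_{ij}q(x_{ij})\}.$$
Let $E_c'$ be $E_c$ with each summand multiplied by $a_{ij}$, so that $|E_c'|\le E_c$. Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for both halves.

**Lemma 4.** *For each $c\in\mathcal G$, each of the remainders*
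$$\hat\mu_c-\mu_\star-B_c,\qquad \hat e_c-1+E_c,\qquad \hat a_c-\bar a_\star+E_c',$$
*multiplied by $\mathbf 1_{\mathcal E}$, has expected absolute value at most $CL^{-4}\bar s+n_1^{\varepsilon/6}\eta$.*

*Proof.* It suffices to bound the contribution of one half on its own event from Lemma 2. Condition on the coins and on the other half. Let $\phi_{ij}$ denote $m_{ij}$, $1$ or $a_{ij}$, according to the estimator.

Put $o=\mathsf EO$, and split (3.4) into
$$G^{(1)}=P(U)+\langle\nabla P(U),o-U\rangle,\qquad G^{(2)}=\langle\nabla P(U),O-o\rangle .$$
Different rows are independent. Within a row, the $G^{(2)}_{ij}$ are martingale differences in $j$, because $U$ and $P$ depend only on earlier columns. Since $P$ is affine in each variable,
$$G^{(1)}-P(o)=\sum_{|S|\ge2}(1-|S|)\,\partial_SP(o)\prod_{l\in S}(U_l-o_l),\qquad \sum_S|\partial_SP(o)|\le L^{C_0K}.$$
The $U_l$ are independent of one another and of $P$. By (3.2), they have biases at most $\delta_{ij}$ and variances at most $L^{C_0}/(j\vartheta)$. With $\sigma^2=\delta_{ij}^2+1/(j\vartheta)$, Minkowski's inequality gives
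$$\begin{aligned}|\mathsf E\{G^{(1)}-P(o)\}|&\le L^{C_0K}\delta_{ij}^2,\\ \mathsf E\{G^{(1)}-P(o)\}^2&\le L^{C_0K}\max(\sigma^2,\sigma^{2K}),\\ \mathsf E(G^{(2)})^2&\le L^{C_0K}\vartheta^{-1}\max(1,\sigma^{2K-2}).\end{aligned} \tag{S6}$$
By (S4) and Lemma 2, the first line contributes $\lesssim n_1^{\varepsilon/8}\eta$ to the average.

*Thin columns.* Here $P(o)$ is not random. After enlarging $C_0$, (S4)–(S6) show that both $\operatorname{Var}G^{(1)}$ and $j^{-1}\mathsf E(G^{(2)})^2$ are at most
$$L^{C_0K}\max\{1,(j\vartheta)^{-K}\}\le n_1^{\varepsilon/8}+n_1L^{-8K}\le2n_1L^{-8}s_j^2 .$$
Use independence over $i$ and the triangle inequality over $j$. The centred $G^{(1)}$ terms then contribute at most $CL^{-4}\bar s$ in $L^2$. The same holds for the $G^{(2)}$ terms, by orthogonality and the inequality $\sum_jjs_j^2\le(\sum_js_j)^2$ for non-increasing sequences.

For $\hat e_c$ and $\hat a_c$, the differences $P(o)-\phi_{ij}$ are exactly the summands of $-E_c$ and $-E_c'$. For $\hat\mu_c$ they are the summands of $B_c$ plus $\log(1-\theta_{ij})$. We have $|\log(1-\theta_{ij})|\lesssim\vartheta$, and there are at most $L^{C_1}e^{2h}/\vartheta$ thin columns. So this extra term contributes $\lesssim e^{2h}/n_2\le e^{2h}\eta$.

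*Thick columns.* Here $j\vartheta\ge1$ and $s_j=t_j^{-2}$. On $\mathcal I$, the functions $f^{-1}(\vartheta x)$ and $1/x$ and their first four derivatives are bounded by a fixed power of $L$. Hence
$$|P(o)-\phi_{ij}|\le L^{C_0}|\tilde x-x_{ij}|^4 .$$
Projection onto $\mathcal I$ does not increase the distance to $x_{ij}$. The variance of $\langle u_i,\omega_{j0}\rangle$ and each of its independent summands are at most $L^{C_0}/(j\vartheta)$. Bounding its fourth central moment and enlarging $C_0$, we obtain
$$\mathsf E|P(o)-\phi_{ij}|\le L^{C_0}\{\delta_{ij}^2+(j\vartheta)^{-2}\}\le L^{C_0}\delta_{ij}^2+L^{-4}s_j .$$
Since $|\tilde x-x_{ij}|\le4L^2$, (S6) also gives $\mathsf E(G^{(1)}-\phi_{ij})^2\lesssim\sigma^2$ and $\mathsf E(G^{(2)})^2\lesssim1/\vartheta$. Summing as before and using Lemma 2, the centred terms contribute
$$\lesssim(\eta/n_1)^{1/2}+(n_1n_2\vartheta)^{-1/2}\lesssim\eta .$$

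*Discarded columns.* These form a fraction $\lesssim n_2^{-1}+n_1^{-1/2}(n_2\vartheta)^{-1}\le\eta$ of the columns, and $|\phi_{ij}|\le4L$.

Adding the contributions and using $h\le\sqrt L$ proves the lemma. ∎

### S4 Proofs of Theorems 3 and 4

**Risk bound under (S3).** Let $\Delta$ be the largest absolute remainder in Lemma 4 over the three estimators and the at most $L^2$ centres. Since every $B_c$ is nonnegative,
$$|\hat\mu-\mu_\star|\le B_{c_\star}+\Delta .$$
The definition of $\hat c$ gives $E_{\hat c}\le E_{c_\star}+2\Delta$, and so
$$|\hat a-\bar a_\star|\le E_{c_\star}+3\Delta .$$
By Lemma 3, both $B_{c_\star}$ and $E_{c_\star}$ are at most $Ce^{\alpha_2}\bar s$.

We now allow $\vartheta$ to depend on the data. By Chebyshev's inequality, the average of $W$ lies in $[\bar\theta/2,2\bar\theta]$ except with probability $4/(n_1D)$. In that case $\vartheta$ is one of at most four fixed values in $[\bar\theta/4,2\bar\theta]$. We add the risk bounds for these values. On all exceptional events the loss is at most $2L$. Thus both estimators have risk at most
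$$Ce^{\alpha_2}\max_\vartheta\bar s+n_1^{-\varepsilon/4}/D . \tag{S7}$$

**Proof of Theorem 3.** The lower bounds are given by Theorem 1.

Assume (S3), and put $D'=4n_2\vartheta\ge D$. Since $t_j\le D'$, (2.1) gives
$$\psi(t_j)\le D'\Psi(D')/t_j\le4L^{C_1}\Psi(D)\,n_2/j .$$
The average of these terms is $\lesssim\Psi(D)$. Also $\min(e^{-4h},t_j^{-2})\le e^{-2h}/t_j$, so the other part of $\bar s$ is
$$\lesssim\min(e^{-4h},e^{-2h}/D)\le\Psi(D).$$
The last term of (S7) is at most $\Psi(D)$ when $D\ge e^{-h}$. When $D<e^{-h}$, it is at most $n_1^{-\varepsilon/8}\le e^{-h}\le\Psi(D)$. As $e^{\alpha_2}\le L$, both risks are $\lesssim\Psi(D)$.

Suppose now that (S3) fails. If $D<n_1^{-\varepsilon/8}$, then $\Psi(D)\ge e^{-8/\varepsilon}$, and the zero estimator suffices. If $h<C_2\log L$, then $\Psi(D)\gtrsim\min(1,1/D)$ by (2.1), and Theorem 2 applies to $\mu_\star$. This last case does not occur for fixed $\alpha_2$ and large $n_1$. ∎

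**Proof of Theorem 4.** Suppose $\log^+(1/D)=o(L)$. Then (S3) holds eventually. Uniformly over $j\ge n_2/L$ we have $\log^+(1/t_j)=o(L)$, so $s_j\to0$. Every $s_j$ is at most two, so $\bar s\to0$. Hence (S7) tends to zero.

Otherwise $D\le n_1^{-\beta}$ along a subsequence, for some $\beta>0$. In the block construction of Section S1 we then have $\gamma=\log(1/D)$, so $K$ is bounded. Since $x_+\le e^{2\alpha_2}\theta_L$, the ratio $g/n_2$ is bounded away from zero. The first bound in (S2), and its counterpart for $\bar a_\star$, show that both risks stay bounded away from zero. ∎

## References

- Abadie, A., Agarwal, A., Dwivedi, R. and Shah, A. (2024) Doubly robust inference in causal latent factor models. arXiv:2402.11652.
- Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022) Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
- Awerbuch, B. and Kleinberg, R. (2008) Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, **74**.
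- Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021) Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, **49**.
- Candès, E. J. and Plan, Y. (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, **57**.
- Chen, M., Fernández-Val, I. and Weidner, M. (2021) Nonlinear factor models for network and panel data. *J. Econometrics*, **220**.
- Chen, X., Niu, X., Xu, G. and Zhu, J. (2026) Noisy matrix completion under informative missingness. arXiv:2610.04859.
- Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014) 1-bit matrix completion. *Inform. Inference*, **3**.
- Florescu, L. and Perkins, W. (2016) Spectral thresholds in the bipartite stochastic block model. *COLT*.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015) Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, **61**.
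- Lee, S. and Weidner, M. (2021) Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**.
- Ma, W. and Chen, G. H. (2019) Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. *NeurIPS*.
- Mao, X., Wong, R. K. W. and Chen, S. X. (2021) Matrix completion under low-rank missing mechanism. *Statist. Sinica*, **31**. Preprint, 2018.
- Tian, K., Kong, W. and Valiant, G. (2017) Learning populations of parameters. *NeurIPS*.
- Trefethen, L. N. (2013) *Approximation Theory and Approximation Practice*. SIAM.
- Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**.
- Varadarajan, K. and Xiao, X. (2012) A near-linear algorithm for projective clustering integer points. *SODA*.
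- Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021) Matrix completion with model-free weighting. arXiv:2106.05850.
- Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, **62**.
- Zhu, Y. (2019) How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
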